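# Exact facet conditions for zero-half cuts of the opportunistic replacement problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the family of zero-half cuts that Önnheim introduced for the opportunistic replacement problem. We derive three matching conditions that every facet in the family must satisfy. They are also sufficient when the cut is *padded*, a spacing condition on its mixing times. For the class treated in Önnheim's facet theorem we give an exact criterion without padding, and show that this class contains facets only when three life constraints are combined. Recognizing facets is polynomial for padded cuts and for cyclic cuts, but NP-complete for the whole family. A superclass of the cyclic cuts can be separated in polynomial time, while separating the whole family is NP-hard.

## Introduction

When a machine is stopped to replace one part, it often pays to replace other parts as well. The opportunistic replacement problem is the basic integer programming model of this trade-off. It goes back to [DEW91] and is NP-hard [AAP+12]. It is therefore useful to know which cutting planes are facets, and whether they can be found efficiently.

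This paper concerns the zero-half cuts of Önnheim [Önn10, Section 3.2], which we call *mixing cuts*. Such a cut joins an odd number $k$ of life constraints in pairs at *mixing times*, and is described by a graph on these constraints. Proposition 23 of [Önn10] treats cuts with $k$ distinct components and $k$ mixing times. It gives a sufficient condition for a facet: the hypotheses of a "Killing Lemma" hold, and for every node $v$ a single perfect matching of the other nodes contains all edges that cross $v$. Extensions to multigraphs and repeated components are indicated there without proof, and separation is left open. The journal article [AAP+12] also presents facets obtained by this rounding. We know of no exact condition in these or later works.

We prove the following.

1. A padded mixing cut, with any number of mixing times and with repeated components allowed, defines a facet if and only if three matching conditions hold (Proposition 8). Different crossing edges may use different matchings, which gives new facets for every odd $k\ge5$.
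2. The class of Önnheim's Proposition 23 has an exact facet criterion without padding, and its facets all have $k=3$ (Proposition 10).
3. Facet recognition is polynomial for padded and for cyclic cuts, and NP-complete for mixing cuts in general (Propositions 11 and 12).
4. A superclass of the cyclic cuts can be separated in polynomial time. Separation is NP-hard for every class of zero-half cuts that contains the padded facets (Propositions 13 and 14).

Several ideas come from earlier work. The construction and the Killing Lemma are Önnheim's, and Lemma 5 abstracts the exchange argument in his proof. Factor-critical graphs entered facet theory through the matching polytope [PE74]. When all lives equal the horizon, the model is a plant location problem. There, and for set covering, facets with 0/1 coefficients are studied in [CT82, CJPR83, CS89], and our first two conditions are of the same kind as the criticality conditions found in those papers. The additional difficulty here is that overlapping life constraints restrict which matchings extend to schedules. Separation by shortest odd walks is the method of [GS86, CF96]. Zero-half separation is known to be NP-hard for general systems [CF96, LPS11], but that does not decide the question for this particular system.

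Chapters 1 and 2 fix notation and define the cuts. Chapter 3 treats their facial properties, and Chapter 4 the algorithmic questions.

# Chapter 1. Basic theory

We use the following standard test.

**Theorem 1** ([NW88]). *A valid inequality defines a facet of a full-dimensional polytope if and only if its face is nonempty and proper, and every linear equation that holds on the face is a multiple of the inequality.*

In particular, a valid inequality that is not a multiple of a given facet inequality is strict at some vertex of that facet.

Consider a system of integer inequalities. Let $R$ be a set of rows whose sum has even coefficients and an odd right-hand side. At an integer solution, the slacks of these rows have an odd sum. The resulting inequality, *the total slack of $R$ is at least one*, is a *zero-half cut* [CF96].

Graphs may have parallel edges. A graph $G$ is *factor-critical* if $G-v$ has a perfect matching for every node $v$. If such a graph has at least three nodes, it is connected and every node has at least two neighbours. Maximum matchings can be found in polynomial time [Edm65].

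# Chapter 2. The replacement model and its mixing cuts

## 2.1 The model

There are $N$ components and times $\mathcal T=\{1,\dots,T\}$. Component $i$ has a life $T_i$ with $2\le T_i\le T$. A *window* of $i$ is a set of $T_i$ consecutive times in $\mathcal T$. The variable $x_{it}$ indicates that $i$ is replaced at time $t$, and $z_t$ that maintenance takes place at $t$. The constraints are

$$\sum_{t\in W}x_{it}\ge1\quad\text{for every window $W$ of $i$},\tag{2.1a}$$
$$z_t-x_{it}\ge0,\tag{2.1b}$$
$$x_{it}\ge0,\tag{2.1c}$$
$$-z_t\ge-1.\tag{2.1d}$$

The integer solutions are called *schedules*, and their convex hull is the *replacement polytope*. It is full-dimensional when all $T_i\ge 2$ [Önn10, Proposition 8]. A window of $i$ is *hit* if $i$ is replaced in it. Running times are measured in $N$, $T$ and the size of any numerical input.

## 2.2 The construction

A *block* of component $i$ is either a single window of $i$ or a *chain*. A chain consists of consecutive nonempty intervals $C_0,\dots,C_m$, $m\ge2$, called *cells*, such that

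$$W_j=C_{j-1}\cup C_j,\qquad j=1,\dots,m,$$

are windows of $i$. The cells $C_1,\dots,C_{m-1}$ are *inner*. The *span* of a block is the union of its windows.

**Definition 2** (Mixing cut). Choose blocks with an odd total number $k\ge3$ of windows, such that blocks of the same component have disjoint spans. These windows, each labelled by its component, are the *nodes*.

Choose a set $M\subseteq\mathcal T$ of *mixing times*. For each $t\in M$ choose two nodes of different components that contain $t$, and say that $t$ is *mixed at* them. In every chain, the last time of $C_0$ must be mixed at $W_1$ and the first time of $C_m$ at $W_m$. No other time may be mixed at a node of the chain.

The *terms* are the following variables:

- for $t\in M$, the *mixing edge* $z_t$, which joins the two nodes at which $t$ is mixed;
- for $t$ in an inner cell $C_j$ of a chain of $i$, the *cell edge* $x_{it}$, which joins $W_j$ and $W_{j+1}$;
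- for $t$ in exactly one node of $i$ and not mixed at it, the *half-edge* $x_{it}$ at that node.

With $Y$ the set of terms, the *mixing cut* is

$$\sum_{y\in Y}y\ \ge\ \beta:=\frac{k+1}{2}.\tag{2.2}$$

Its *graph* $G$ consists of the nodes, the mixing edges and the cell edges.

If $t$ is mixed at a node of $i$, we call $x_{it}$ *absorbed*. Add the rows (2.1a) of the nodes, the rows (2.1b) of the absorbed variables and the rows (2.1c) of the half-edges. The sum is $2\sum_{y\in Y}y\ge k$, so (2.2) is a zero-half cut.

Single windows give the construction of [Önn10, Section 3.2.1]. Chains are our reading of the extension in Section 3.2.2 there. The simple combinatorial facets of [Önn10, Section 3.1.1] are also mixing cuts, formed by one chain and one single window.

## 2.3 Covers

For a node $v$ of component $i$ and a time $s\in v$, there is exactly one term at $v$ with time $s$. We denote it by $y(v,s)$. In a schedule, $x_{is}=1$ implies $y(v,s)=1$.

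A *cover* is a set of terms that meets every node. Every cover has at least $\beta$ elements. If $\beta-1$ terms meet all nodes other than $v$, they form a perfect matching of $G-v$. The terms equal to one in a schedule form a cover, and the schedule is *tight* if this cover has size $\beta$.

A term $x_{it}$ with $t\in M$ is *crossed*. All other terms are *uncrossed*. A set $A$ of terms is *closed* if it contains $z_t$ whenever it contains a crossed term $x_{it}$. For closed $A$, define the vector $\sigma(A)$ as follows:

- a term equals one exactly when it belongs to $A$;
- $z_t=1$ for $t\notin M$;
- every $x_{it}$ that is not a term equals $z_t$.

We call $A$ *feasible* if it is closed and $\sigma(A)$ is a schedule. The cover of any schedule is feasible, since $\sigma(A)$ dominates that schedule and satisfies (2.1b).

# Chapter 3. The facial structure

## 3.1 Necessary conditions

We first restate Önnheim's Killing Lemma. Its hypotheses are:

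- **(K1)** For every $t\notin M$, some tight schedule has $z_t=0$.
- **(K2)** For every $t\in M$ and every $x_{it}$ that is not a term, some tight schedule has $z_t=1$ and $x_{it}=0$.

**Lemma 3** (Killing Lemma). *If (2.2) defines a facet, then (K1) and (K2) hold, and every term $x_{it}$ equals one in some tight schedule. If (K1) and (K2) hold, then every equation satisfied by all tight schedules involves only terms.*

*Proof.* The cut has at least two variables, all with coefficient one. It is thus not a multiple of any of (2.1b)–(2.1d), and the first statement follows from Theorem 1.

In a schedule from (K1) we may raise $z_t$, and then any $x_{it}$ that is not a term. In a schedule from (K2) we may raise $x_{it}$. Each step changes one variable and gives another tight schedule, so the coefficient of that variable vanishes. □

Closing a time $t\notin M$ makes some edges unusable. If a span starts at $t+1$, say that $t$ *blocks* the last time of the first node of that block. If a span ends at $t-1$, say that $t$ blocks the first time of its last node. At most one time is blocked at any node. Let $D_t$ consist of the edges with time $t$ and the edges $y(v,s)$ for which $t$ blocks $s$ at $v$.

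Our three conditions are:

- **(F1)** $G$ is factor-critical.
- **(F2)** For every crossed term $x_{it}$, some cover of size $\beta$ contains both $x_{it}$ and $z_t$.
- **(F3)** For every $t\notin M$, the graph $G-D_t$ has a matching with $\beta-1$ edges.

For a half-edge at $v$, condition (F2) says that $z_t$ lies in some perfect matching of $G-v$.

**Proposition 4.** *Every facet-defining mixing cut satisfies (F1), (F2) and (F3).*

*Proof.* Condition (F2) is immediate from Lemma 3. For (F1), let $v$ be a node. There are three cases.

*Case 1: $v$ has a half-edge.* Take a tight schedule in which this half-edge equals one. The other $\beta-1$ terms of its cover form a perfect matching of $G-v$.

*Case 2: $v$ has a mixing edge $z_t=uv$.* Let $i$ be the component of $u$. By (K2), some tight schedule has $z_t=1$ and $x_{it}=0$. Every node other than $v$ is then met by a term of the cover other than $z_t$. These $\beta-1$ terms form a perfect matching of $G-v$.

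*Case 3: $v=W_j$ in a chain, with $1<j<m$.* The cut contains a $z$-variable, so it is not a multiple of the row (2.1a) of $W_{j-1}$. Hence some tight schedule has two replacements in $W_{j-1}$. Its cover has at least $k+1=2\beta$ incidences with nodes. So it consists of edges, meets $W_{j-1}$ twice, and meets every other node once. The two edges at $W_{j-1}$ therefore lead to different nodes. Since $W_{j-1}$ has only two neighbours, one of these edges leads to $v$. Deleting it leaves a perfect matching of $G-v$.

For (F3), take a tight schedule with $z_t=0$. Every node $v$ contains a replacement time $s_v$ of its component that is not blocked at $v$. Indeed, if a time is blocked at $v$, shift $v$ one step towards $t$. The shifted window is hit, and not at $t$.

Assign each node $v$ to the term $y(v,s_v)$. This assigns $k$ nodes to $\beta$ terms, at most two to each. So at least $k-\beta=\beta-1$ terms receive two nodes. They form a matching, and none of them belongs to $D_t$. □

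## 3.2 A sufficient condition

The next lemma applies to all mixing cuts.

**Lemma 5** (Exchange Lemma). *Assume that (K1) and (K2) hold, that the uncrossed edges connect $G$, and that:*

- **(E1)** *For every node $v$ there is a perfect matching $B$ of $G-v$, consisting of uncrossed edges, such that $B\cup\{y\}$ is feasible for every uncrossed term $y$ at $v$.*
- **(E2)** *Every crossed term lies in a feasible cover of size $\beta$ whose other terms are uncrossed.*

*Then (2.2) defines a facet.*

*Proof.* The face is nonempty by (E1), and proper by full-dimensionality. By Lemma 3, an equation that holds on it has the form $\sum_{y\in Y}\lambda_yy=\rho$.

By (E1), all uncrossed terms at a given node have the same coefficient. By connectivity, all uncrossed terms then have one coefficient $\alpha$, and $\rho=\alpha\beta$. By (E2), each crossed term has coefficient $\rho-(\beta-1)\alpha=\alpha$. Theorem 1 applies. □

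## 3.3 Padded cuts

A time is *free* for component $i$ if it is not in $M$ and lies in no span of $i$.

**Definition 6** (Padded cut). A mixing cut is *padded* if:

- **(P1)** the two times before and the two times after each span of $i$ are free for $i$, as far as they lie in $\mathcal T$;
- **(P2)** every window of $i$ that meets no span of $i$ contains at least two times outside $M$;
- **(P3)** the first and last times of every inner cell are outside $M$.

Padding does not restrict the mixing times inside single windows, or strictly inside cells. A cut may thus have many crossed terms.

Call a window of $i$ *outer* if it is not contained in a span of $i$. By (P1) and (P2), every outer window contains a free time. By (P3), every cell edge can be moved to the first or the last time of its cell, where it is uncrossed and joins the same two nodes.

A cover is *aligned* if every chain has a *pivot* $h\in\{0,\dots,m\}$ with the following property. The cell edges and half-edges of the chain that belong to the cover lie at the last time of their cell $C_j$ when $j<h$, and at the first time when $j>h$.

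**Lemma 7.** *For a padded cut, every closed aligned cover $A$ is feasible. Moreover, $\sigma(A)$ remains a schedule if a variable $x_{it}$, with $t\in M$ and not a term, is lowered to zero, provided that every node is still hit.*

*Proof.* We treat both vectors together. The nodes are hit, and the outer windows are hit at free times. Any other window $W$ lies in the span of a chain, strictly between two nodes $W_j$ and $W_{j+1}$. It contains $C_j$, the last time of $C_{j-1}$ and the first time of $C_{j+1}$.

The replacements in the cells before the pivot lie at last times, and those in the cells after it at first times. This also holds for the two absorbed variables, by Definition 2.

If $C_j$ contains a replacement, $W$ is hit. Otherwise both $C_{j-1}$ and $C_{j+1}$ contain one, since $W_j$ and $W_{j+1}$ are hit. As $j-1<h$ or $j+1>h$, one of these replacements lies in $W$. □

We can now prove the main result.

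**Proposition 8** (Characterization of facets). *A padded mixing cut defines a facet of the replacement polytope if and only if (F1), (F2) and (F3) hold.*

*Proof.* Necessity is Proposition 4. For sufficiency we verify the hypotheses of Lemma 5. The uncrossed edges connect $G$ by (F1) and (P3).

*Condition (E1).* Let $B$ be a perfect matching of $G-v$. In each chain not containing $v$, move the cell edges of $B$ to first times. If $v=W_j$ belongs to a chain, then $B$ has no edge in $C_{j-1}$ or $C_j$. Move its edges in earlier cells to last times, and those in later cells to first times.

For every uncrossed term $y$ at $v$, the cover $B\cup\{y\}$ is now closed and aligned. In the chain of $v$, the pivot is the cell containing the time of $y$. Lemma 7 applies.

*Condition (E2).* Let $y=x_{it}$ be crossed, and take a cover from (F2). Replace every half-edge other than $y$ by an edge at the same node. Then move every cell edge other than $y$ to an end of its cell so that the cover is aligned. If $y$ belongs to a chain, use its cell as the pivot there.

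The result is a cover of size at most $\beta$, hence exactly $\beta$. It contains $z_t$, and its only crossed term is $y$. Lemma 7 applies.

*Condition (K2).* Let $z_t=uv$, take $B$ from (E1) for $v$, and consider $\sigma(B\cup\{z_t\})$. By Lemma 7 we may lower $x_{it}$ whenever $t$ lies in no span of $i$. We may also lower the variable absorbed at $u$, because $B$ covers $u$. Exchanging $u$ and $v$ handles the variable absorbed at $v$.

*Condition (K1).* Let $t\notin M$. By (F3), $G-D_t$ has a matching that misses only one node $v$. Exclude at $v$ the time $t$ and the time blocked by $t$. At most one time of $v$ is excluded, since blocking requires $t\notin v$. The node $v$ has at least two edges, and they have different times. Add to the matching one whose time is not excluded.

We obtain a cover $A$ of size $\beta$, consisting of edges, such that

(∗) no edge of $A$ has time $t$, and every node has an edge of $A$ whose time is not blocked at that node.

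Next, align $A$ in each chain. If the span ends at $t-1$, or if $t$ is the first time of an inner cell of the chain, move all its cell edges in $A$ to last times. Otherwise move them all to first times.

This preserves (∗). A moved edge could reach time $t$ only in a cell equal to $\{t\}$, and $A$ has no edge in such a cell. If $t$ blocks a time in the chain, all moves go towards $t$, and so away from the blocked time.

By Lemma 7, $\sigma(A)$ is a tight schedule. Set $z_t$ and all $x_{it}$ to zero. No term changes, and no replacement inside a span of its own component is lost. It remains to check an outer window $W$.

- If $W$ meets no span of its component, it has a free time other than $t$, by (P2).
- If $W$ extends at least two steps beyond a span that it meets, the same holds by (P1).
- Otherwise $W$ is the first or last node of a block, shifted one step outwards. If the new time is not $t$, it is free. If it is $t$, then $W$ contains every unblocked time of that node, and is hit by (∗).

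So we have a tight schedule with $z_t=0$. □

**Corollary 9.** *Let all lives equal $T$. A mixing cut defines a facet if every two nodes are adjacent and at least two times lie outside $M$.*

*Proof.* Every node is the whole horizon, so the cut is padded and all $D_t$ are empty. The graph is factor-critical, which gives (F1) and (F3). For a node $v$, any edge of $G-v$ extends to a perfect matching of $G-v$, which gives (F2). □

Here every edge of $G-v$ crosses $v$. For $k\ge5$ these edges do not fit in one matching, so the condition of [Önn10] fails even in its extended form.

**Example 1.** Padding cannot simply be omitted from Proposition 8. Take $T=5$ and lives $3,4,5$. The cut of [Önn10, Examples 2 and 4] is

$$z_1+z_2+z_4+x_{13}+x_{22}+x_{23}+x_{31}+x_{33}+x_{35}\ge2 .$$

Its graph is a triangle, and it satisfies (F1)–(F3). However, it is the sum of the mixing cut

$$z_1+x_{12}+x_{13}+x_{22}+x_{23}+z_4\ge2$$

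and the inequalities $z_2-x_{12}\ge0$ and $x_{31}+x_{33}+x_{35}\ge0$. Hence it is not a facet. Condition (K2) fails for $x_{12}$, although the Killing Lemma is asserted to apply in [Önn10]. The cut is not padded, since the mixing time $4$ directly follows the node $\{1,2,3\}$.

## 3.4 Cuts with as many mixing times as nodes

We now settle the class of [Önn10, Proposition 23], with no padding assumption. In a triangle, let $e_v$ denote the edge opposite to $v$.

**Proposition 10.** *A mixing cut without chains and with $|M|=k$ defines a facet if and only if $G$ is a triangle, (K1) and (K2) hold, and $\{y,e_v\}$ is feasible for every node $v$ and every half-edge $y$ at $v$.*

*Proof.* Assume that the cut defines a facet. By (F1), $G$ is connected with minimum degree at least two. It has $k$ edges, so it is a cycle. Suppose that $k\ge5$.

Number the edges $e_0,\dots,e_{k-1}$ around the cycle, with indices modulo $k$. Let $v_j$ be the node common to $e_{j-1}$ and $e_j$. The only perfect matching of $G-v_j$ is $\{e_{j+1},e_{j+3},\dots,e_{j+k-2}\}$.

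Fix $h$. For $j=h+3,h+5,\dots,h+k-2$, this matching does not contain $e_h$. By (F2), the time of $e_h$ is then not in $v_j$. Since $v_j$ is an interval, $e_{j-1}$ and $e_j$ are both earlier or both later than $e_h$. Call

$$\{e_{h+2},e_{h+3}\},\ \{e_{h+4},e_{h+5}\},\ \dots,\ \{e_{h+k-3},e_{h+k-2}\}$$

the *pairs* of $e_h$. The edges earlier than $e_h$ thus consist of some pairs of $e_h$ and at most two edges adjacent to $e_h$. Note that two adjacent edges have no pair in common.

Let $a,b,c,d$ be the four earliest edges, in order.

- Only $a$ precedes $b$, so $a$ and $b$ are adjacent.
- They cannot both be adjacent to $c$, as $k\ge5$. So $\{a,b\}$ is a pair of $c$, and neither is adjacent to $c$.
- The set $\{a,b,c\}$ consists of one pair of $d$ and one edge adjacent to $d$. The edges of a pair are adjacent, so the pair is $\{a,b\}$, and $c$ is adjacent to $d$.

Now the adjacent edges $c$ and $d$ share a pair, a contradiction. Hence $k=3$.

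Lemma 3 gives (K1) and (K2). It also shows that each half-edge $y$ at $v$ lies in the cover of a tight schedule. This cover must be $\{y,e_v\}$, which is therefore feasible.

Conversely, assume the stated conditions. For an edge $y$ at $v$, condition (K2) and Case 2 in the proof of Proposition 4 give a tight schedule with cover $\{y,e_v\}$. So $\{y,e_v\}$ is feasible for every term $y$ at $v$. This gives (E1) and (E2), and Lemma 5 applies. □

# Chapter 4. Algorithms and complexity

Call a mixing cut *cyclic* if $G$ is connected and exactly two times are mixed at each block. Then $G$ is an odd cycle in which only cell edges may be parallel. The cyclic cuts include all facets of Proposition 10 and the simple combinatorial facets of [Önn10].

## 4.1 Recognizing facets

**Proposition 11.** *It can be decided in polynomial time whether a padded or a cyclic mixing cut defines a facet.*

*Proof.* For a padded cut we use Proposition 8. Conditions (F1) and (F3) are matching problems. For (F2), let $U$ be the set of nodes met by neither $x_{it}$ nor $z_t$. The least number of terms meeting all of $U$ is $|U|-\nu(G[U])$, where $\nu$ is the matching number. We compare this number with $\beta-2$.

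Now let the cut be cyclic. A cover of size $\beta$ consists of a perfect matching of some $G-v$ and one term at $v$. The matching is unique up to parallel cell edges. So tight schedules show at most $3k$ patterns $(z_t)_{t\in M}$, and we can list all candidates.

For fixed binary $z$, the constraints on $x$ form an interval matrix with bounds, and so define an integral polytope [NW88]. The tight schedules with this $z$ are the vertices of a face of that polytope. Linear programming decides whether the face is empty and finds its affine hull.

We can thus test (K1): for each $t\notin M$ and each pattern, set $z_t=0$ and all other $z$-variables outside $M$ to one. We can also compute the dimension $\delta$ of the set of tight schedules with $z_t=1$ for all $t\notin M$. Condition (K1) is necessary. When it holds, the face of the cut has dimension $\delta+T-|M|$, because each $z_t$ with $t\notin M$ can be raised on its own. □

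The next result shows that, unless $\mathrm P=\mathrm{NP}$, no polynomially checkable criterion covers all mixing cuts.

**Proposition 12.** *Deciding whether a mixing cut defines a facet is NP-complete, even for cuts without chains and instances with only two different lives.*

*Proof.* A list of $NT+T$ affinely independent tight schedules is a certificate.

We reduce from three-dimensional matching [GJ79]. We are given disjoint sets $P_1,P_2$ of size $q$ and sets of pairs $E_1,\dots,E_q\subseteq P_1\times P_2$. The question is whether one can choose pairwise disjoint pairs, one from each $E_c$.

*Construction.* The nodes are the elements of $P_1\cup P_2$, six nodes grouped in three *spare pairs*, and one further node. Thus $k=2q+7$. Each node is the single window of its own component, which has life $T$. One more component, numbered $0$, has life $L=5+\max_c|E_c|$ and no block.

For each $c$, create a *run* of $L$ consecutive mixing times. Its interior positions contain an edge for each pair of $E_c$ and for each spare pair. All remaining positions, including the first and last, contain copies of a spare pair. For every two nodes, create also one mixing time with a *plain* edge between them. Lay out the runs and the plain times along the horizon, with two non-mixing times between consecutive ones.

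The runs are the only windows of component $0$ contained in $M$. So a closed cover is feasible exactly when it has an edge in every run. The plain edges extend any matching that avoids a node $v$ to a perfect matching of $G-v$.

*Suppose that the cut defines a facet.* Choose nodes $v,a,b$, one from each spare pair, and let $z_t$ be the plain edge $ab$. By Lemma 3, the half-edge $y(v,t)$ equals one in some tight schedule. The rest of its cover is a perfect matching of $G-v$ that contains $z_t$ and an edge from every run. These run edges avoid $v,a,b$, so none is a spare pair. They solve the given instance.

*Suppose that the instance has a solution.* For every set $U$ of at most three nodes, there is a matching $B_U$ that avoids $U$ and has an interior edge from every run. Indeed, the $q$ pairs of the solution and the three spare pairs are disjoint, and $U$ meets at most three of them. Each solution pair met by $U$ can therefore be replaced by its own untouched spare pair.

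We verify Lemma 5. All edges are uncrossed, and $G$ is connected.

- For (E1), extend $B_{\{v\}}$ to a perfect matching of $G-v$.
- For (E2), let $y(v,t)$ be crossed, with $z_t=ab$. Extend $B_{\{v,a,b\}}\cup\{z_t\}$ to a perfect matching of $G-v$, and add $y(v,t)$.
- For (K2), let $z_t=uv$. Extend $B_{\{u,v\}}$ to a perfect matching $B$ of $G-v$. In $\sigma(B\cup\{z_t\})$ we may lower $x_{0t}$, since $B$ meets every run. We may also lower the variable absorbed at $u$. The variable absorbed at $v$ is symmetric.
- For (K1), add an edge at $v$ to the matching used for (E1), giving a cover $A$. In $\sigma(A)$, set $z_t$ and $x_{0t}$ to zero. A window of component $0$ whose only non-mixing time is $t$ contains all interior positions of a run, so it is still hit.

Hence the cut defines a facet. □

## 4.2 Constraint generation

Throughout this section we are given a rational point satisfying (2.1). A zero-half cut is violated exactly when the total slack of its rows is below one.

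**Proposition 13.** *If a cyclic mixing cut is violated, one can find in polynomial time a zero-half cut whose total slack is at most that of every cyclic mixing cut.*

*Proof.* A *segment* is a block together with two distinct times $s,t$ at which it may be mixed. For a chain, these times are prescribed by Definition 2. The rows of the segment are:

- (2.1a) for its windows;
- (2.1b) for $s$ and $t$;
- (2.1c) for the other times that lie in exactly one of its windows.

In the sum of these rows only $z_s$ and $z_t$ have odd coefficients. The right-hand side is the number of windows. A chain is determined by its component, its start, $|C_0|$ and $m$, so there are $O(NT^3)$ segments.

Form a graph on $\mathcal T$ with an edge $st$ for every segment. The weight of the edge is the total slack of its rows, and its parity is that of its number of windows. A cyclic cut is an odd closed walk whose weight is the total slack of the cut.

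Conversely, in any odd closed walk, the rows used an odd number of times define a zero-half cut. Its total slack is at most the weight of the walk. A lightest odd closed walk is found by shortest paths from $(t,0)$ to $(t,1)$, $t\in\mathcal T$, in the graph on $\mathcal T\times\{0,1\}$ whose second coordinate records parity. □

For the whole family, separation is hard, as was suspected in [Önn10].

**Proposition 14.** *Even when all lives equal $T$, it is NP-hard to distinguish between the following two cases for a point satisfying (2.1):*

1. *it violates a facet-defining padded mixing cut;*
2. *it satisfies every zero-half cut of (2.1).*

*In particular, deciding whether some mixing cut is violated is NP-complete.*

*Proof.* A violated mixing cut is a certificate. For hardness we reduce from unweighted maximum cut [GJ79]. Given a graph $H$ with $p$ edges and an integer $\kappa\ge1$, we ask whether some vertex set leaves at most $\kappa$ edges uncut. Deleting vertices of degree at most one does not change the answer, so assume that $H$ is nonempty with all degrees at least two. Put $\varepsilon=1/(2\kappa+2)\le1/4$.

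*Construction.* The components form *clusters*. There is a cluster $Q_u$ of size $2\deg(u)$ for each vertex $u$, and a cluster $Q_0$ of size $2p+1$. All sizes are at least four. Each time $t$ has a set $I_t$ of components and a weight $w_t$:

- Each pair of components in a cluster $Q$ is the set $I_t$ of one *pair time*, of weight $(1-\varepsilon)/(|Q|-1)$.
- Each edge $uv$ of $H$ has two *twin times* of weight $\varepsilon$. Each twin contains one component from each of $Q_0,Q_u,Q_v$. One further time $t_0$ has weight $\varepsilon$ and $I_{t_0}=\{r\}$, with $r\in Q_0$. We call these times *external*, and arrange that every component belongs to exactly one of them.
- There are $\binom N2+2$ times with $w_t=0$ and $I_t=\emptyset$.

All weights are at most $1/3$. Let $z_t=w_t$. Let $x_{it}=w_t$ for $i\in I_t$, and $x_{it}=0$ otherwise. This point satisfies (2.1), with every row (2.1a) tight.

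For a set $J$ of components, call $t$ *odd* if $|J\cap I_t|$ is odd. Let $f(J)$ be the total weight of the odd times. If $J$ splits a cluster of size $n$ into parts of sizes $j$ and $n-j$, its pair times contribute

$$\frac{j(n-j)}{n-1}(1-\varepsilon).\tag{4.1}$$

This is at least $1-\varepsilon$. It is at least $\frac43(1-\varepsilon)\ge1$ if both parts have two or more elements.

*Step 1: a violated zero-half cut gives a set $J$ of odd size with $f(J)<1$.* Let $R$ be its set of rows, and let $J$ be the set of components whose row (2.1a) is in $R$. Fix $t$. For $i\in J$, exactly one of the rows (2.1b) and (2.1c) of $x_{it}$ is in $R$. For $i\notin J$, both or neither are.

Row (2.1b) has slack $w_t$ if $i\notin I_t$, and row (2.1c) has slack $w_t$ if $i\in I_t$. So either the rows of these two types in $R$ at time $t$ have total slack at least $w_t$, or $R$ has exactly $|J\cap I_t|$ rows (2.1b) at $t$. Since the coefficient of $z_t$ must be even, it follows that:

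- if $t$ is odd and its row (2.1d) is not in $R$, the rows at $t$ have slack at least $w_t$;
- if $t$ is not odd and its row (2.1d) is in $R$, the rows at $t$ have slack at least $w_t+(1-w_t)=1$.

If $R$ has no row (2.1d), then $|J|$ is odd and $f(J)<1$, as claimed.

Otherwise $R$ has exactly one such row, since each has slack at least $2/3$. Let $t$ be its time. Then $|J|$ is even, $t$ is odd, and $(1-w_t)+(f(J)-w_t)<1$. Thus $f(J)<2w_t\le2/3$, and by (4.1) no cluster is split. All odd times are then external, and $f(J)<2\varepsilon$ shows that $t$ is the only one. Twins are odd together, so $t=t_0$. Hence $Q_0\subseteq J$ and $|J|$ is odd, a contradiction.

*Step 2: such a set $J$ splits no cluster.* Suppose that it splits one. By (4.1), only one cluster is split, a single component $i$ is separated from the rest of it, and no external time is odd.

If $i$ belongs to a twin time, that time and its twin have different parities, so one of them is odd. Hence $i=r$. As $t_0$ is not odd, $r\notin J$, and $J\cap Q_0=Q_0\setminus\{r\}$. Then $|J|$ is even, a contradiction.

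*Step 3: the equivalence.* A union of clusters has odd size exactly when it is

$$J=Q_0\cup\bigcup_{u\in U}Q_u$$

for a vertex set $U$. Its odd times are $t_0$ and the twins of the uncut edges. If $g$ edges are uncut, then $f(J)=\varepsilon(1+2g)$, which is below one exactly when $g\le\kappa$. By Steps 1 and 2, a no-instance therefore gives case 2.

For a yes-instance, choose $U$ with $g\le\kappa$, and take the windows of the components in $J$ as nodes. Mix each time with $|J\cap I_t|\ge2$ at two components of $J\cap I_t$. Use the times of weight zero to join every two nodes, leaving at least two of these times unmixed.

All rows (2.1a) and (2.1b) of this cut are tight. There is exactly one positive half-edge at each odd time, and none at other times. The total slack is thus $f(J)<1$. The cut is padded and defines a facet by Corollary 9, which gives case 1. □

# Chapter 5. Final remarks

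For padded mixing cuts the facet question reduces exactly to matching problems. For cuts that are neither padded nor cyclic, Proposition 4 and Lemma 5 give a necessary and a sufficient condition, and Proposition 12 shows that the exact question is NP-complete.

Our facet criteria concern mixing cuts only. They do not cover zero-half cuts that mix more than two components at one time, or the multiple packings and layered inequalities of [Önn10]. The cut returned by Proposition 13 need not be a facet, and we leave open how best to strengthen it.
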